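\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm, amsmath, amssymb, mathtools}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\bA{\mathbb{A}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bX{\mathbb{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\vu}{\overline{v}}
\newcommand{\vl}{\underline{v}}
\DeclareMathOperator{\avar}{\mathrm{AV}@\mathrm{R}}

\begin{document}

\title{Sharp Bounds on the Value of Randomization in Risk Averse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
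We determine how much randomized policies can outperform deterministic ones in finite Markov decision processes with nonnegative latent costs, when performance is measured by nested Kusuoka-type risk mappings. With $n\ge3$ states, $d\ge2$ actions and discount factor $\gamma$, the largest possible ratio of the two optimal values is $(1+o(1))\sqrt{\lfloor d^2/4\rfloor}\,(1-\gamma)^{-(n-1)/2}$ as $\gamma\to1$. This follows from an explicit family of examples and an upper bound that holds for every risk mapping in the class. If all tail levels exceed $b$, the effective number of actions is capped at about $\log(1/b)/\log\log(1/b)$, and the cap is reached as $b\to0$. The exponent $(n-1)/2$ is sharp for every $b<1$. We also give examples with five states and two actions in which every deterministic policy has nearly the largest possible risk, while the risk of a randomized policy tends to zero.
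\end{abstract}

\section{Introduction}
A risk averse Markov decision process (MDP) ranks policies by a risk measure of their costs. Composing one-step risk mappings, as proposed in \cite{Rus}, leads to a dynamic programming principle. If these mappings also act on the randomness of the action, the risk of a randomized action need not be the average of the risks of its components. \cite{CR} observes that randomized policies may then be strictly better than deterministic ones. \cite{CJ} develops a general theory with latent costs and randomized actions, and gives a one-step example in which randomization lowers the risk from $1.4$ to $1.2$.

This phenomenon motivates the learning method of Cheng, Jaimungal and Martin \cite{CJM}. Methods built on state-action values (cf. \cite{RZ}, \cite{MT}) select a single action at each state. The method of \cite{CJM} instead searches the whole simplex of randomized actions, using an auxiliary function, the $g$-value, that is linear on the simplex. We ask how large an improvement this search can deliver, that is, how far the ratio $7/6$ of the example above can be pushed.

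The closest earlier results concern a single decision. \cite{DKW} shows that randomization is useless for risk measures that are quasiconcave under mixtures, and that it can help for several others. \cite{DS} bounds its benefit in mixed-integer distributionally robust problems by that of a convex relaxation. For rearrangement invariant norms, the comparison of a mixture with its smallest component is studied in \cite{MS} under the name $D^*$-convexity. Symmetric norms can be approximated by ordered norms within a logarithmic factor (cf. \cite[Lemmas 2.5 and 2.7]{PRS} and the references therein). Ordered norms correspond to risk measures that are concave under mixtures, so this gives logarithmic bounds for one decision.

These results do not describe how the gain accumulates over an infinite horizon, and we know of no earlier sharp bound in that setting. We show in Theorem \ref{thm:main} that each state beyond the first is worth a factor $(1-\gamma)^{-1/2}$, whereas the number of actions enters only once. The upper and lower bounds agree asymptotically, including the leading constant. We also find the effect of the lower bound $b$ on the tail levels that is assumed in \cite{CJM}. It limits the effective number of actions to about $\log(1/b)/\log\log(1/b)$, but by Theorem \ref{thm:two} it never changes the power of $1-\gamma$.

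Our examples borrow an idea from stochastic games, where an action played rarely can deter an opponent who would otherwise wait. This goes back to the Big Match \cite{BF}. Fractional powers of $1-\gamma$, and square roots in particular, are familiar there (cf. \cite{BK}, \cite{SV}). The upper bound, however, fails for general games. If a unit cost is paid until an opponent first fails to guess a binary action, two states already give a ratio of order $(1-\gamma)^{-1}$. Our smaller exponent comes from the law invariance of the risk mapping.

\section{Preliminaries}
This section recalls the setting of \cite{CJM} and fixes notation.

\subsection{Markov decision process}
The state space $\bX$ has $n\ge2$ elements and the action space $\bA$ has $d\ge2$ elements. Action $k$ leads from state $i$ to state $j$ with probability $T^k_{ij}$, at the latent cost $C(i,k,j)$. The discount factor is $\gamma\in(0,1)$, and we write
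\[
H:=(1-\gamma)^{-1}.
\]
A randomized action is an element $\lambda$ of the simplex $\cP(\bA)$. When the current state $i$ is understood, $\bP^\lambda$ is the probability under which the action $A$ and the next state $X$ satisfy $\bP^\lambda(A=k,X=j)=\lambda_kT^k_{ij}$, and $C$ abbreviates $C(i,A,X)$. A superscript $\lambda$ indicates evaluation under $\bP^\lambda$. A superscript $k$ refers to the Dirac measure $\lambda=\delta_k$.

\subsection{Risk averse dynamic programming}
Let $\cM$ be a nonempty set of discrete probability measures on $(0,1]$. For $\mu\in\cM$, put
\begin{gather*}
\avar_\xi(Z):=\inf_{q\in\bR}\big\{q+\xi^{-1}\bE(Z-q)_+\big\},\\
\sigma_\mu(Z):=\int\avar_\xi(Z)\,\mu(\dif\xi).
\end{gather*}
We use the following standard facts (cf. \cite{Kus}, \cite[Sections 4.6--4.7]{FS}). The functional $\sigma_\mu$ is monotone, translation equivariant, positively homogeneous and subadditive. It is additive on comonotone variables, that is, on nondecreasing functions of a common random variable. For $Z\ge0$,
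\begin{equation}\label{eq:choquet}
\sigma_\mu(Z)=\int_0^\infty h_\mu\big(\bP(Z>z)\big)\,\dif z,
\end{equation}
where $h_\mu(p):=\int\min\{1,p/\xi\}\,\mu(\dif\xi)$. The function $h_\mu$ is continuous, concave and nondecreasing, with $h_\mu(0)=0$ and $h_\mu(1)=1$. Hence $h_\mu(p)\ge p$ and, for $p>0$,
\begin{equation}\label{eq:h}
h_\mu(p')\le\max\{1,p'/p\}\,h_\mu(p).
\end{equation}

A policy is evaluated by nesting conditional versions of $\sup_{\mu\in\cM}\sigma_\mu$. The conditioning at each epoch includes the current state but not the current action. The Bellman operators for randomized and for deterministic policies are
\begin{align*}
Sv(i)&:=\inf_{\lambda\in\cP(\bA)}\sup_{\mu\in\cM}\sigma^\lambda_\mu\big(C+\gamma v(X)\big),\\
S^\circ v(i)&:=\min_{k\in\bA}\sup_{\mu\in\cM}\sigma^k_\mu\big(C+\gamma v(X)\big).
\end{align*}
The infimum is attained, since by \eqref{eq:choquet} the objective is a supremum of continuous functions of $\lambda$. Both operators are monotone $\gamma$-contractions, and we denote their fixed points by $v^*$ and $v^\circ$. The function $v^*$ is the optimal value \cite{CJ}, which the method of \cite{CJM} estimates. The function $v^\circ$ is the optimal value among deterministic policies, including history-dependent ones. Indeed, by backward induction the risk of the first $t$ costs of such a policy is at least $(S^\circ)^t0$, and a stationary policy that is greedy for $v^\circ$ attains $v^\circ$.

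Iterating the operators gives the comparison principle
\begin{equation}\label{eq:comp}
\begin{gathered}
Sv\le v\ \Rightarrow\ v^*\le v,\qquad S^\circ v\le v\ \Rightarrow\ v^\circ\le v,\\
S^\circ v\ge v\ \Rightarrow\ v^\circ\ge v.
\end{gathered}
\end{equation}

\section{The value of randomization}
We first define the quantity of interest. We then state the main result and describe the examples behind its lower bound.

\subsection{The worst-case ratio}
The conditions below are those placed on the costs and the risk mapping in \cite{CJM}. We also allow $b=0$, which imposes no restriction on $\cM$.

\begin{assumption}\label{assump}
For some $c_{\max}>0$ and $b\in[0,1)$,
\begin{itemize}
\item[(i)] the cost function takes values in $[0,c_{\max}]$;
\item[(ii)] $\mu([0,b])=0$ for every $\mu\in\cM$.
\end{itemize}
\end{assumption}

Let $\Gamma(n,d,b,\gamma)$ be the least constant such that
\[
v^\circ(i)\le\Gamma(n,d,b,\gamma)\,v^*(i),\qquad i\in\bX,
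\]
for all $T$, $C$ and $\cM$ satisfying Assumption \ref{assump}. By homogeneity it does not depend on $c_{\max}$. Since actions may be duplicated, it is nondecreasing in $d$. Define $K_0:=\infty$ and
\begin{gather*}
K_b:=\min_{N\in\{1,2,\dots\}}\big(N+b^{-1/N}\big)\quad\text{for }b>0,\\
\kappa_d:=\sqrt{\lfloor d^2/4\rfloor},\qquad\kappa(d,b):=\min\{\kappa_d,K_b/2\}.
\end{gather*}
Then $\kappa(d,b)\ge1$, and
\begin{equation}\label{eq:Kb}
K_b\sim\frac{\log(1/b)}{\log\log(1/b)}\qquad\text{as }b\to0.
\end{equation}
To see this, let $L=\log(1/b)$. If $N\le L/\log L$, then $b^{-1/N}\ge L$, while $N=\lceil L/(\log L-2\log\log L)\rceil$ gives $b^{-1/N}\le L/\log^2L$.

\subsection{Main result}
The two parts of the following theorem are proved in Appendices \ref{app:upper} and \ref{app:lower}.

\begin{theorem}\label{thm:main}
(a) For all $n,d\ge2$, $b\in[0,1)$ and $\gamma\in(0,1)$,
\[
\Gamma(n,d,b,\gamma)\le\kappa(d,b)\big(1+4H^{-1/4}\big)\big(\sqrt H+400\big)^{n-1}.
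\]
(b) For all $n\ge3$, $d\ge2$ and $\gamma\in(0,1)$,
\[
\Gamma(n,d,0,\gamma)\ge\kappa_d\,H^{(n-1)/2}.
\]
Moreover, for every $\varepsilon>0$ there is $b_0=b_0(n,\gamma,\varepsilon)>0$ such that, for all $b\le b_0$ and all $d\ge2$,
\[
\Gamma(n,d,b,\gamma)\ge(1-\varepsilon)\,\kappa(d,b)\,H^{(n-1)/2}.
\]
\end{theorem}

In particular, as $\gamma\to1$,
\[
\Gamma(n,d,0,\gamma)=(1+o(1))\,\frac{\sqrt{\lfloor d^2/4\rfloor}}{(1-\gamma)^{(n-1)/2}},
\]
uniformly in $d$, provided that $3\le n=o(\sqrt H)$. For fixed $n\ge3$ and $\gamma$ and for small $b$, the ratio has the order of $\min\{d,\log(1/b)/\log\log(1/b)\}$. We have not tried to optimize the constant $400$.

Here is an informal explanation of the square root. Suppose that one action lets a pessimistic evaluator keep the process in its current state, while a second action, played with probability $\eta$, forces an exit. Always playing the first action lengthens the stay from about $1/\eta$ epochs to $H$ epochs, a loss of a factor $\eta H$. Always playing the second multiplies the frequency of its bad outcomes by $1/\eta$. The smaller of the two losses is largest at $\eta=H^{-1/2}$. The main work in part (a) is to show that no interaction between states improves on this. We order the states by $v^*$ and stretch the successive gaps of $v^*$ geometrically, which produces a supersolution for $S^\circ$.

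\subsection{Construction}\label{sec:construction}
Fix $n\ge3$, $d\ge2$ and $\theta\in(0,1]$, and let
\[
\zeta:=\frac{\theta}{8\kappa_dH^{3/2}}.
\]
There are $d+2$ \emph{moves}, indexed by $l=1,\dots,d+2$. The moves $2,3,\dots,\lceil d/2\rceil+2$ are \emph{waiting} moves, for which $\chi_l:=1$. The others are \emph{exit} moves, for which $\chi_l:=0$. Put
\begin{gather*}
c_l:=\zeta^{-\max\{l,2\}},\qquad \xi_l:=\zeta^3(\kappa_d\zeta^2)^l,\\
w_l:=H^{-\chi_l}/c_l,\qquad\mu_l:=w_l\delta_{\xi_l}+(1-w_l)\delta_{\zeta^{\chi_l}}.
\end{gather*}
The same set $\cM:=\{\mu_1,\dots,\mu_{d+2}\}$ is used at every state.

Let $\bX=\{1,\dots,n\}$, with state $n$ absorbing. At state $1$, the actions are the moves $3,\dots,d+2$. At states $2,\dots,n-1$, they are the moves $1$ and $2$, duplicated as necessary. From a state $i<n$, move $l$ \emph{jumps} with probability $\xi_l$, stays at $i$ with probability $\chi_l\zeta$, and otherwise goes to $n$. A jump from $i\ge2$ leads to $i-1$. A jump from state $1$ leads to state $2$ and costs $c_l$. All other costs are zero.

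Each move $l$ is penalized by its own measure $\mu_l$, and the scales are separated so that a mixture of moves dilutes every penalty. Lemma \ref{lem:lower} shows that
\begin{equation}\label{eq:lower}
\frac{v^\circ(n-1)}{v^*(n-1)}\ge\frac{\kappa_d\,H^{(n-1)/2}}{(1+\theta)^{2(n-1)}}.
\end{equation}

\section{Examples with two actions}
The construction above uses very small tail levels. These are not needed to obtain the power of $H$. Fix any $\beta\in(0,1)$, let $\eta:=H^{-1/2}$ and $B:=4/(\beta(1-\beta))$, and take
\begin{equation}\label{eq:M2}
\cM=\big\{\delta_{(1+\beta)/2},\ (1-\eta)\delta_\beta+\eta\delta_1\big\}.
\end{equation}
This set satisfies Assumption \ref{assump}(ii) for every $b<\beta$. The next result is proved in Appendix \ref{app:two}.

\begin{theorem}\label{thm:two}
Let $\cM$ be given by \eqref{eq:M2}.

(a) If $n\ge2$ and $H\ge B^2$, there is an MDP with $n$ states and two actions in which, at some state $i$,
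\[
v^\circ(i)\ge\big(\sqrt H/(2B)\big)^{n-1}v^*(i)>0.
\]

(b) If $H\ge B^3$, there is an MDP with five states, two actions and costs in $\{0,1\}$ in which, at some state $i$,
\[
v^\circ(i)\ge\big(1-3H^{-1/12}\big)H,\qquad v^*(i)\le B^3H^{-1/4}.
\]
\end{theorem}

Part (a) and Theorem \ref{thm:main}(a) show that $\Gamma(n,d,b,\gamma)$ has the order of $H^{(n-1)/2}$ as $\gamma\to1$, for all fixed $n,d\ge2$ and $b\in[0,1)$. Part (b) shows that the gain is also large on the additive scale in which \cite{CJM} measures error. If the search over $\cP(\bA)$ in that method is restricted to the vertices, then with exact data and exact fitting the iterates converge to $v^\circ$. Their error can therefore be $(1-o(1))c_{\max}/(1-\gamma)$, which is asymptotically the whole range of the value function.

These are worst-case statements, and the sets $\cM$ in both constructions depend on $\gamma$. We do not determine the growth of the ratio for one fixed $\cM$. The leading constant as $\gamma\to1$ also remains undetermined when $b>0$ is fixed or $n=2$.

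\onecolumn
\appendices

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:upper}

Once $\lambda\in\cP(\bA)$ is given, $k$ ranges over its support, and we write $\av f:=\sum_k\lambda_kf_k$. The first lemma compares a randomized action with its components, for all $\mu\in\cM$ at once. It combines a geometric partition of the tail levels, as in the approximation of symmetric norms \cite{PRS}, with the linearity of the $g$-value of \cite{CJM}.

\begin{lemma}\label{lem:onestep}
Fix a state, a randomized action $\lambda$, and a nonnegative function $Y$ of $(A,X)$. There are numbers $R_k\in[0,1/\lambda_k]$ with $\av R\le K_b$ such that
\[
\sigma^k_\mu(Y)\le R_k\,\sigma^\lambda_\mu(Y)\qquad\text{for all $k$ and all }\mu\in\cM.
\]
\end{lemma}
\begin{proof}
Since $\bP^k(Y>z)\le\bP^\lambda(Y>z)/\lambda_k$, the inequality holds with the factor $1/\lambda_k$ by \eqref{eq:choquet} and \eqref{eq:h}. This settles the case $b=0$.

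For $b>0$, let $N$ attain the minimum in $K_b$. Put $w:=b^{-1/N}$ and $\xi_l:=bw^{l-1}$ for $l=1,\dots,N$, so that the intervals $[\xi_l,w\xi_l]$ cover $[b,1]$. Let $g_k(q):=\bE^k(Y-q)_+$ and $g(q):=\sum_k\lambda_kg_k(q)$. The infimum defining $\avar^\lambda_{\xi_l}(Y)$ is attained at a quantile $q_l\ge0$ of $Y$. By \eqref{eq:choquet}, $\xi\mapsto\xi\avar^\lambda_\xi(Y)$ is nondecreasing. Hence, for $\xi\in[\xi_l,w\xi_l]$,
\[
\xi_lq_l+g(q_l)=\xi_l\avar^\lambda_{\xi_l}(Y)\le\xi\avar^\lambda_\xi(Y).
\]
Both terms on the left are nonnegative, so with the convention $0/0=0$,
\[
\avar^k_\xi(Y)\le q_l+\frac{g_k(q_l)}{\xi}\le\Big(w+\frac{g_k(q_l)}{g(q_l)}\Big)\avar^\lambda_\xi(Y).
\]
Integrating against $\mu$ shows that we may take $R_k:=\min\{1/\lambda_k,\ w+\sum_{l=1}^Ng_k(q_l)/g(q_l)\}$. This choice satisfies $\av R\le w+N=K_b$.
\end{proof}

The second lemma selects an action that balances two kinds of loss.

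\begin{lemma}\label{lem:select}
Let $x_k,r_k\ge0$ with $\av x=1$, and let $y_k:=(x_k-1)_+$. Then
\begin{itemize}
\item[(i)] $\min_kr_k(1+\omega^2y_k)\le(1+\omega/2)\av r$ for every $\omega\ge0$;
\item[(ii)] $\min_k\lambda_k^{-1}(1+Hy_k)\le d+\kappa_d\sqrt H$;
\item[(iii)] $\min_k(y_k+r_k)\le\sqrt{\av r}+\av r$.
\end{itemize}
\end{lemma}
\begin{proof}
In each part, $m$ denotes the minimum in question. For (i), we claim that
\[
\frac{2+\omega}{1+\omega^2y_k}\ge2-\omega(x_k-1).
\]
This is clear if $0\le x_k\le1$. Otherwise it follows from
$(1+\omega^2y_k)(2-\omega y_k)=2+\omega-\omega y_k-\omega(1-\omega y_k)^2$.
Averaging the claim gives $\av r\ge m\av{(1+\omega^2y)^{-1}}\ge2m/(2+\omega)$.

For the other parts, let $z:=\sum_{k:\,y_k=0}\lambda_k$, and note that $\av y=\av{(1-x)_+}\le z$. For (ii), let $d_0$ and $d_1$ count the indices with $y_k=0$ and with $y_k>0$. Since $m\lambda_k\le1+Hy_k$, we have $mz\le d_0$. By the Cauchy--Schwarz inequality, $m':=m(1-z)$ satisfies
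\[
(m')^2\le d_1\sum_{k:\,y_k>0}(m\lambda_k)^2\le d_1m\sum_{k:\,y_k>0}\lambda_k(1+Hy_k)\le d_1(m'+Hmz)\le d_1m'+Hd_0d_1.
\]
Thus $m'\le d_1+\sqrt{Hd_0d_1}$, and $m=m'+mz\le d+\kappa_d\sqrt H$.

For (iii), we have $mz\le\av r$ and $m\le\av y+\av r\le z+\av r$. Therefore $m^2\le\av r+m\av r$, which gives the bound.
\end{proof}

With these lemmas we can construct the supersolution.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Write $\kappa:=\kappa(d,b)$ and $G:=\sqrt H+400$. Label the states so that $v^*(1)\ge\dots\ge v^*(n)\ge0$, and let $a_j:=v^*(j)-v^*(j+1)$, with $v^*(n+1):=0$. Define
\[
W_j:=\kappa G^j\quad(0\le j<n),\qquad W_n:=W_{n-1}\Big(1+\frac3{\sqrt G}+\frac9G\Big),\qquad \vu(i):=\sum_{j=i}^n(1+W_j)a_j.
\]
Since $W_{n-1}\ge G\ge400$, we have $\vu\le(1+W_n)v^*\le\kappa G^{n-1}(1+4G^{-1/2})v^*$. By \eqref{eq:comp}, it is enough to show that $S^\circ\vu\le\vu$. Fix a state $i$, and let $\lambda$ attain the infimum in $Sv^*(i)$.

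\smallskip
\emph{Step 1: reduction to a scalar inequality.}
Let $p_j:=\bP^\lambda(X\le j)$ and $p^k_j:=\bP^k(X\le j)$. Put $x^k_j:=p^k_j/p_j$, or $x^k_j:=1$ if $p_j=0$, and $y^k_j:=(x^k_j-1)_+$. For each $j$, the average of $x^k_j$ over $k$ is $1$, so the average of $y^k_j$ is at most $1$. For $\mu\in\cM$, let
\[
u_j:=1-\gamma h_\mu(p_j),\qquad u^k_j:=1-\gamma h_\mu(p^k_j).
\]
These numbers lie in $[1/H,1]$, they are nonincreasing in $j$, and $u_n=u^k_n=1/H$. By \eqref{eq:h},
\begin{equation}\label{eq:u}
h_\mu(p^k_j)\le(1+y^k_j)h_\mu(p_j),\qquad\text{and hence}\qquad u_j\le u^k_j+y^k_j\le(1+Hy^k_j)u^k_j.
\end{equation}

Define
\[
U:=\gamma\sum_{j<i}a_j\1_{\{X\le j\}},\qquad D:=\gamma\sum_{j\ge i}a_j\1_{\{X>j\}},\qquad Y:=(C-D)_+,
\]
so that $\gamma v^*(X)=\gamma v^*(i)+U-D$. Since $UD=0$ and $C\ge0$, the variable $V:=C+U-D$ satisfies $\max\{V,0\}=Y+U$ and $\min\{V,0\}\ge-D$. These two parts of $V$ are comonotone. The optimality of $\lambda$ therefore gives, for every $\mu\in\cM$,
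\[
\sigma^\lambda_\mu(Y+U)+\sigma^\lambda_\mu(-D)\le\sigma^\lambda_\mu(V)\le(1-\gamma)v^*(i).
\]
Comonotone additivity also gives $\sigma^\lambda_\mu(-D)=\gamma\sum_{j\ge i}a_j(h_\mu(p_j)-1)$. Consequently,
\begin{equation}\label{eq:budget}
\max\{\sigma^\lambda_\mu(Y),\sigma^\lambda_\mu(U)\}\le\sigma^\lambda_\mu(Y+U)\le\sum_{j\ge i}a_ju_j.
\end{equation}

Let $R_k$ be given by Lemma \ref{lem:onestep} for this $Y$, and set
\[
r_k:=\frac1{W_{i-1}}\Big(R_k+\max_{1\le j<i}(1+W_j)(1+y^k_j)\Big),
\]
where an empty maximum is zero. Note that $r_k$ and $y^k_j$ do not depend on $\mu$. Define $U'$ and $D'$ like $U$ and $D$, with $W_ja_j$ in place of $a_j$. Then $\sigma^k_\mu(U+U')=\gamma\sum_{j<i}(1+W_j)a_jh_\mu(p^k_j)$, so \eqref{eq:u} and \eqref{eq:budget} yield
\[
\sigma^k_\mu(Y)+\sigma^k_\mu(U+U')\le W_{i-1}r_k\sum_{j\ge i}a_ju_j.
\]
Moreover,
\[
C+\gamma\vu(X)\le\gamma\vu(i)+Y+(U+U')-D',\qquad (1-\gamma)\vu(i)-\sigma^k_\mu(-D')\ge\sum_{j\ge i}W_ja_ju^k_j.
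\]
By subadditivity, $S^\circ\vu(i)\le\vu(i)$ follows once we find a single action $k$ such that
\begin{equation}\label{eq:goal}
r_k\sum_{j=i}^na_ju_j\le\sum_{j=i}^n\frac{W_j}{W_{i-1}}\,a_ju^k_j\qquad\text{for all }\mu\in\cM.
\end{equation}

\smallskip
\emph{Step 2: the available actions.}
Since $d\le\frac52\kappa_d$, we have $\av R\le\min\{d,K_b\}\le\frac52\kappa$. If $i\ge2$, write $r_k=1+y^k_{i-1}+e_k$, where $e_k\ge0$. Bounding the maximum in $r_k$ by the sum gives
\begin{equation}\label{eq:e}
\av e\le\frac1{W_{i-1}}\Big(\frac52\kappa+2+4\sum_{j=1}^{i-2}W_j\Big)\le\frac{9}{2G}+\frac4{G-1}\le\frac9G,
\end{equation}
so $\av r\le2+9/G$. If $i=1$, then $r_k=R_k/\kappa$. In both cases $\av r\le3$. We claim that, for each $j$,
\begin{itemize}
\item[(P1)] some $k$ satisfies $r_k(1+Hy^k_j)\le\sqrt H+7$;
\item[(P2)] for every $\omega\ge6$, some $k$ satisfies $r_k\le2\omega$ and $r_ky^k_j\le2/\omega$.
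\end{itemize}
Property (P2) follows from Lemma \ref{lem:select}(i), because $3(1+\omega/2)\le2\omega$. If $i\ge2$, or if $i=1$ and $\kappa=K_b/2$, then $\av r\le2+9/G$, and (P1) follows from Lemma \ref{lem:select}(i) with $\omega=\sqrt H$. If $i=1$ and $\kappa=\kappa_d$, then $r_k\le1/(\kappa_d\lambda_k)$, and (P1) follows from Lemma \ref{lem:select}(ii).

\smallskip
\emph{Step 3: the choice of action.}
If $i=n$, then Lemma \ref{lem:select}(iii), applied with $e$ in place of $r$, and \eqref{eq:e} give an action with $r_k\le1+3/\sqrt G+9/G=W_n/W_{n-1}$. As $u_n=u^k_n$, this proves \eqref{eq:goal}.

Let $i<n$. The terms with $j=n$ in \eqref{eq:goal} are correctly ordered whenever $r_k\le G$. If $a_i=\dots=a_{n-1}=0$, the action from (P1) therefore suffices. Otherwise, put $\alpha:=a_i/(a_i+\dots+a_{n-1})$ and $\alpha':=1-\alpha$. For $i<j<n$ we have $u_j\le u_{i+1}$ and
\[
G^{j-i+1}u^k_j\ge\max\{1,Gu^k_{i+1}\}.
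\]
Indeed, $G^2u^k_j\ge G^2/H\ge1$, which covers $j=i+1$ and shows that the left side is at least $G$ for $j\ge i+2$. It is thus enough to find $k$ with $r_k\le G$ and
\begin{equation}\label{eq:goal2}
r_k(\alpha u_i+\alpha'u_{i+1})\le G\alpha u^k_i+\alpha'\max\{1,Gu^k_{i+1}\}\qquad\text{for all }\mu\in\cM.
\end{equation}

\emph{Case 1: $G\alpha\alpha'\ge12$.} Apply (P2) with $j=i$ and $\omega=6/\alpha'$. Then $r_k\le12/\alpha'\le G\alpha$ and $r_ky^k_i\le\alpha'/3$. By \eqref{eq:u}, the left side of \eqref{eq:goal2} is at most
\[
r_ku_i\le r_ku^k_i+r_ky^k_i\le G\alpha u^k_i+\alpha'.
\]

\emph{Case 2: $G\alpha\alpha'<12$ and $\alpha\ge1/2$.} Here $G\alpha'<24$, so $G\alpha>G-24\ge\sqrt H+7$. Apply (P1) with $j=i$. Then $r_k\le G$, and the left side of \eqref{eq:goal2} is at most
\[
r_ku_i\le r_k(1+Hy^k_i)u^k_i\le G\alpha u^k_i.
\]

\emph{Case 3: $G\alpha\alpha'<12$ and $\alpha<1/2$.} Here $\alpha<24/G\le0.06$. Thus $\alpha'\ge0.94$ and $12\alpha<144/(G\alpha')\le\alpha'/2$. Apply (P2) with $j=i+1$ and $\omega=6$. Then $r_k\le12\le G/6$ and $r_ky^k_{i+1}\le1/3$. The left side of \eqref{eq:goal2} is at most
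\[
12\alpha+\alpha'\Big(12u^k_{i+1}+\frac13\Big)\le\alpha'\Big(\frac56+\frac16Gu^k_{i+1}\Big)\le\alpha'\max\{1,Gu^k_{i+1}\}.
\]

In every case the action was chosen without reference to $\mu$. This proves \eqref{eq:goal}, and hence part (a).
\end{proof}

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:lower}

\begin{lemma}\label{lem:lower}
The MDP of Section \ref{sec:construction} satisfies $v^*(n-1)>0$ and \eqref{eq:lower}.
\end{lemma}
\begin{proof}
We write $\sigma_l$ for $\sigma_{\mu_l}$ and use $\zeta\le\kappa_d\zeta\le1/8$ throughout. Both comparison functions below vanish at the absorbing state $n$, where there is nothing to check.

\smallskip
\emph{Deterministic policies.}
Let $\vl(1):=1/(1+\theta)$ and $\vl(i):=\gamma\zeta^2\vl(i-1)/(1+\theta)$ for $2\le i<n$. Suppose that move $l$ is played at a state $i<n$. The variable $C+\gamma\vl(X)$ is nonnegative. It is at least $c_l(1+\theta)\vl(i)$ on the jump, which has probability $\xi_l$. For a waiting move, it equals $\gamma\vl(i)$ on an event of probability $\zeta$. Hence
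\[
\sigma_l\big(C+\gamma\vl(X)\big)\ge\Big((1+\theta)H^{-\chi_l}+\chi_l(1-w_l)\gamma\Big)\vl(i)\ge\vl(i),
\]
where for $\chi_l=1$ we used $w_l\le\zeta^2/H\le\theta/H$. Thus $S^\circ\vl\ge\vl$, and $v^\circ\ge\vl$.

\smallskip
\emph{A randomized policy.}
At a state $i<n$, let $d_0$ and $d_1$ be the numbers of distinct exit and waiting moves. They are $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ if $i=1$, and both are $1$ otherwise. Let $\lambda$ give each exit move the probability
\[
\phi_i:=(Hd_0d_1)^{-1/2},
\]
and spread the remaining mass $\Lambda:=1-d_0\phi_i>0$ evenly over the waiting moves. Define
\[
\vu(i):=(1+\theta)\phi_iN_i,\qquad\text{where }N_1:=1\text{ and }N_i:=\gamma\zeta^2\vu(i-1)\text{ for }2\le i<n.
\]
Let $J$ equal $c_m$ if move $m$ is played and jumps, and let $J=0$ otherwise. Since $\vu(2)\le4\zeta^2$, at every state $i<n$ we have
\begin{equation}\label{eq:split}
\frac{C+\gamma\vu(X)}{N_i}\le J+\gamma(1+\theta)\phi_i\1_{\{X=i\}}+4\zeta^2.
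\end{equation}

Fix any $l\in\{1,\dots,d+2\}$, whether or not this move is available at $i$. Put $\nu_l:=\phi_i$ if $\chi_l=0$, and $\nu_l:=1/d_1$ if $\chi_l=1$. We claim that
\begin{equation}\label{eq:J}
c_l^{-1}\avar^\lambda_{\xi_l}(J)\le\nu_l+4\zeta.
\end{equation}
If $i=1$, subadditivity bounds the left side by $\sum_{m=3}^{d+2}(c_m/c_l)\min\{1,\lambda_m\xi_m/\xi_l\}$. The term $m=l$, if present, is $\lambda_l\le\nu_l$. The terms $m<l$ sum to at most $\sum_{s\ge1}\zeta^s\le2\zeta$. For $m>l$ we have $c_m\xi_m/(c_l\xi_l)\le(\kappa_d\zeta)^{m-l}$ and $\lambda_m\le1/\kappa_d$, so these terms also sum to at most $2\zeta$.

If $i\ge2$, then $J$ is $\zeta^{-2}$ times the indicator of an event of probability at most $\phi_i\xi_1+\xi_2$. The left side of \eqref{eq:J} is then at most $\phi_i+\kappa_d\zeta^2$ for $l=1$, at most $1=\nu_2$ for $l=2$, and at most $\zeta$ for $l\ge3$. This proves \eqref{eq:J}.

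Next, $\bE^\lambda J\le\max_mc_m\xi_m\le\zeta^2$ and $\bP^\lambda(X=i)=\Lambda\zeta$. Therefore
\[
\sigma^\lambda_l(J)\le w_l\avar^\lambda_{\xi_l}(J)+\zeta^{-1}\bE^\lambda J\le H^{-\chi_l}\nu_l+5\zeta,\qquad \sigma^\lambda_l(\1_{\{X=i\}})\le\chi_l\Lambda+\zeta+\zeta^2.
\]
We insert these bounds in \eqref{eq:split}. Since $\gamma(1+\theta)\phi_i\le2$, the error terms total at most $7\zeta+6\zeta^2\le8\zeta\le\theta\phi_i/H$, and so
\[
\frac{\sigma^\lambda_l\big(C+\gamma\vu(X)\big)}{N_i}\le H^{-\chi_l}\nu_l+\chi_l\gamma\Lambda(1+\theta)\phi_i+\frac{\theta\phi_i}H.
\]
If $\chi_l=0$, the right side is at most $(1+\theta)\phi_i$. The same is true if $\chi_l=1$, because
\[
\frac{\nu_l}H=d_0\phi_i^2=(1-\Lambda)\phi_i\le(1-\gamma\Lambda)\phi_i\qquad\text{and}\qquad\frac1H\le1-\gamma\Lambda.
\]
Thus $S\vu\le\vu$, and $v^*\le\vu$.

\smallskip
Finally, $v^*(n-1)>0$ by Theorem \ref{thm:main}(a), since $v^\circ(n-1)\ge\vl(n-1)>0$. Moreover,
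\[
\frac{\vl(n-1)}{\vu(n-1)}=\prod_{i=1}^{n-1}\frac1{(1+\theta)^2\phi_i}=\frac{\kappa_dH^{(n-1)/2}}{(1+\theta)^{2(n-1)}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Letting $\theta\to0$ in \eqref{eq:lower} proves the first claim, which is also the case $b=0$ of the second. For the rest, fix $\theta$ with $(1+\theta)^{-2(n-1)}\ge1-\varepsilon/2$. The smallest tail level in the construction with $d$ actions is $\xi_{d+2}$. It decreases in $d$, and
\[
\log(1/\xi_{d+2})=(d+5)\log\kappa_d+(2d+7)\log(8H^{3/2}/\theta)\sim d\log d\qquad\text{as }d\to\infty.
\]
For small $b>0$, let $d_b$ be the largest number of actions for which this level exceeds $b$. Then $d_b\sim K_b$ as $b\to0$, by \eqref{eq:Kb}. Hence there is $b_0>0$ such that $d_b\ge2$ and $\kappa_{d_b}\ge(1-\varepsilon/2)K_b/2$ for $0<b\le b_0$. For such $b$ and any $d\ge2$, the construction with $\min\{d,d_b\}$ actions satisfies Assumption \ref{assump}(ii), and
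\[
\kappa_{\min\{d,d_b\}}\ge(1-\varepsilon/2)\,\kappa(d,b).
\]
Lemma \ref{lem:lower} and the monotonicity of $\Gamma$ in $d$ now give the second claim.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Let $\mu_1$ and $\mu_2$ be the two measures in \eqref{eq:M2}, in the order listed, and put
\[
\beta_1:=\frac{1+\beta}2,\qquad\beta_2:=\beta,\qquad\ell_1:=\eta^2,\qquad\ell_2:=\eta^2+\gamma\eta(1-\beta).
\]
Since $\eta^2=1-\gamma$, we have
\begin{equation}\label{eq:pure}
\gamma h_{\mu_k}(\beta_k)=1-\ell_k,\qquad k=1,2.
\end{equation}
Let $\lambda:=(1-\eta,\eta)$. The $\lambda$-average of the $\beta_k$ is $\bar\beta=\beta_1-\eta(1-\beta)/2$. For both $\mu\in\cM$ and all $Z\ge0$,
\begin{equation}\label{eq:mixed}
\av\ell\le2\eta^2,\qquad h_\mu(\bar\beta)\le1-\frac{\eta(1-\beta)}2,\qquad\sigma_\mu(Z)\le\frac{\bE Z}\beta.
\end{equation}

Let $L\ge1$ satisfy $\tau:=BL\eta\le1$. Take $\bX=\{1,\dots,n\}$, with state $n$ absorbing and free of cost. At a state $2\le i<n$, action $k$ costs nothing. It leads to $i-1$ with probability $L\ell_k/\gamma$, to $n$ with probability $1-\beta_k$, and otherwise stays at $i$. These probabilities are valid: $B\ge16$ and $\tau\le1$ force $\gamma\ge1/2$, so $L\ell_k/\gamma\le4L\eta\le\beta$. State $1$ is specified later.

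\begin{lemma}\label{lem:chain}
Let $v\ge0$ with $v(n)=0$, and let $2\le i<n$. If $v(i)=\frac L{L+1}v(i-1)$, then $S^\circ v(i)\ge v(i)$. If $v(i)=\tau v(i-1)$, then $Sv(i)\le v(i)$.
\end{lemma}
\begin{proof}
In the first case $v(i-1)-v(i)=v(i)/L$. By \eqref{eq:choquet}, \eqref{eq:pure} and $h_\mu(p)\ge p$, for $k=1,2$,
\[
\sigma^k_{\mu_k}(\gamma v(X))=\frac{\gamma v(i)}L\,h_{\mu_k}(L\ell_k/\gamma)+\gamma v(i)h_{\mu_k}(\beta_k)\ge\ell_kv(i)+(1-\ell_k)v(i)=v(i).
\]
In the second case we use $\gamma v(X)\le\gamma v(i-1)\1_{\{X=i-1\}}+v(i)\1_{\{X\ne n\}}$. By \eqref{eq:mixed}, for both $\mu\in\cM$,
\[
\sigma^\lambda_\mu(\gamma v(X))\le\frac{2L\eta^2}{\beta\tau}\,v(i)+\Big(1-\frac{\eta(1-\beta)}2\Big)v(i)=v(i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
(a) Take $L=1$, so that $\tau=B\eta\le1$. At state $1$, let action $k$ cost $\ell_k$, stay with probability $\beta_k$, and otherwise go to $n$. Put $\vl(i):=2^{1-i}$ and $\vu(i):=\tau^i$ for $i<n$, and $\vl(n)=\vu(n):=0$. At state $1$, \eqref{eq:pure} and \eqref{eq:mixed} give
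\[
\sigma^k_{\mu_k}\big(C+\gamma\vl(X)\big)=\ell_k+(1-\ell_k)=\vl(1),\qquad\sigma^\lambda_\mu\big(C+\gamma\vu(X)\big)\le\frac{2\eta^2}\beta+\Big(1-\frac{\eta(1-\beta)}2\Big)\tau=\vu(1).
\]
With Lemma \ref{lem:chain} and \eqref{eq:comp}, we obtain $v^\circ(n-1)\ge2^{2-n}$ and $v^*(n-1)\le(B/\sqrt H)^{n-1}$. Also $v^*(n-1)>0$ by Theorem \ref{thm:main}(a). This proves part (a).

(b) Take $n=5$ and $L=H^{1/12}$, so that $\tau=BH^{-5/12}\le1$. Let state $1$ be absorbing with cost $1$. Put $\vl(i):=H(L/(L+1))^{i-1}$ and $\vu(i):=H\tau^{i-1}$ for $i\le4$, and $\vl(5)=\vu(5):=0$. Both functions satisfy the Bellman equations at states $1$ and $5$. Lemma \ref{lem:chain} and \eqref{eq:comp} then give
\[
v^\circ(4)\ge H\Big(\frac L{L+1}\Big)^3\ge\big(1-3H^{-1/12}\big)H,\qquad v^*(4)\le H\tau^3=B^3H^{-1/4}.\qedhere
\]
\end{proof}

\end{document}
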